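# Approximation Thresholds for the Ratio of a Monotone k-Submodular Function to a Power Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Loukides and Su proposed greedy algorithms for optimizing the ratio of two monotone $k$-submodular functions and tested them on costs with a bulk-discount exponent $\beta\in(0,1)$. We study how well such instances can be approximated when the benefit is given by a value oracle. Suppose that the cost is the $\beta$-th power of the total price, and that the price of an element does not depend on its type. We prove that the approximation threshold is exactly

$$\max_{t>0}\ t^{-\beta}\min\Big\{1-e^{-t},\ \tfrac{k}{2k-1}\big(1-(1-t)_+^{2-1/k}\big)\Big\}$$

whenever $k\ne2$ or $\beta\ge(\ln 3)/2$. A randomized polynomial-time algorithm comes arbitrarily close to this value, and exceeding it by a constant takes exponentially many queries. For type-dependent prices, we obtain a guarantee above $1/2$ that is within a factor $2k/(2k-1)$ of the best possible, up to an arbitrarily small loss. With such prices and $k=3$, all three earlier algorithms can lose a factor $n^{1-\beta}/2$ on $n$ elements. We also determine the threshold, for all $k$ and $\beta$, when each type is discounted separately.

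**Keywords:** $k$-submodular function · ratio optimization · query lower bound

## 1 Introduction

Many selection problems assign one of $k$ types to some elements of a ground set $V$ of size $n$. A solution is a tuple $\mathbf x=(X_1,\dots,X_k)$ of disjoint subsets of $V$, and $(k+1)^V$ is the set of all solutions. The RS-$k$ minimization problem of Chan, Loukides and Su [4] asks for a nonempty solution minimizing $f(\mathbf x)/g(\mathbf x)$, where the cost $f$ and the benefit $g$ are monotone and $k$-submodular.

We use the equivalent maximization form. Let $\mathrm{OPT}=\max_{\mathbf x\ne\mathbf 0}g(\mathbf x)/f(\mathbf x)$. A *$\rho$-approximation* is a solution $\mathbf x\neq\mathbf 0$ with $g(\mathbf x)/f(\mathbf x)\ge\rho\,\mathrm{OPT}$. It approximates RS-$k$ minimization within a factor $1/\rho$. The *threshold* of a class of instances is $\rho$ if, for every $\varepsilon>0$, a $(\rho-\varepsilon)$-approximation can be found in randomized polynomial time, whereas a $(\rho+\varepsilon)$-approximation needs exponentially many queries to $g$.

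**Applications.** No constant guarantee is possible for general costs, even when $k=1$ [2, 13]. However, the experiments of [4] use two explicit families of costs, each with an exponent $\beta$. We take $\beta\in(0,1)$ throughout.

1. *Influence maximization* uses the **pooled cost** $f(\mathbf x)=c(\mathbf x)^\beta$, where $c(\mathbf x)=\sum_i\sum_{u\in X_i}c_{u,i}$ and all prices $c_{u,i}$ are positive. We call the prices *type-independent* if $c_{u,i}=c_u$ for all $i$.
2. *Sensor placement* uses the **separable cost** $f(\mathbf x)=\sum_i c_i|X_i|^\beta$, with $c_i>0$.

We ask how far the algorithms of [4] can be improved on these costs. Write $(t)_+=\max\{t,0\}$ and $q=1-1/k$, and define

$$h_0(t)=1-e^{-t},\qquad h_1(t)=\frac{1-(1-t)_+^{1+q}}{1+q},$$

$$\rho_k(\beta)=\max_{t>0}\frac{\min\{h_0(t),h_1(t)\}}{t^\beta},\qquad \rho_\infty(\beta)=\max_{0<t\le1}\frac{t-t^2/2}{t^\beta}=\frac{(2-2\beta)^{1-\beta}}{(2-\beta)^{2-\beta}}.\tag{1}$$

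**Contributions.**

1. We give an algorithm, $k$-PathRatio, that achieves $\rho_k(\beta)-\varepsilon$ for pooled costs with type-independent prices. It achieves $\rho_\infty(\beta)-\varepsilon$ for arbitrary prices, where $\rho_\infty(\beta)>1/2$, and it yields $\rho_1(\beta)-\varepsilon$ for separable costs (Theorem 1).
2. We prove that $\rho_k(\beta)$ is the threshold for type-independent prices if $k\ne2$ or $\beta\ge(\ln3)/2$. For arbitrary prices, $\rho_\infty(\beta)$ cannot be improved by more than a factor $2k/(2k-1)$. For separable costs, the threshold is $\rho_1(\beta)$ for every $k$ (Theorem 2).
3. We construct a pooled instance, with $k=3$ and type-dependent prices, on which all three algorithms of [4] lose a factor of at least $n^{1-\beta}/2$ (Theorem 3).

The following rounded values illustrate (1).

| $\beta$ | $\rho_1$ | $\rho_3$ | $\rho_6$ | $\rho_\infty$ |
|---|---|---|---|---|
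| 0.1 | 0.856 | 0.600 | 0.546 | 0.501 |
| 0.5 | 0.638 | 0.622 | 0.581 | 0.544 |
| 0.9 | 0.772 | 0.772 | 0.772 | 0.767 |

For $k\ge3$, the threshold $\rho_k$ has three regimes. For large $\beta$ it is determined by $h_0$, which measures the difficulty of finding the right elements. For small $\beta$ it is determined by $h_1$, which measures the difficulty of finding the right types. In between, a weighted combination of the two difficulties is strictly harder than either one. For $k=3$, this middle regime is approximately $0.40<\beta<0.63$.

## 2 Related Work

Ratios of submodular functions were studied in [2, 12], and [4] extended the problem to $k>1$. Their greedy guarantees depend on the curvature or the values of $f$. For $k=1$, Perrault et al. [11] observed that greedy achieves $1-1/e$ when the cost is a concave function of a modular one. The budget–value curve $1-e^{-t}$ for submodular functions is well known (see [3, 8]), so the case $k=1$ of our results is essentially known.

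Monotone $k$-submodular maximization admits a $1/2$-approximation under a size constraint [9] or a knapsack constraint [15, 18]. By guessing the budget, this gives $1/2-\varepsilon$ for pooled costs with type-independent prices. Without constraints, Iwata, Tanigawa and Yoshida [7] obtained $k/(2k-1)$, and Chen [5] recently proved this optimal. Aggarwal [1] gave guarantees for non-monotone functions that depend on the geometry of the feasible region. These works fix the feasible region. In a ratio problem the algorithm chooses how much to spend, so one hard instance must withstand all budgets at once.

We use several earlier ideas. Our algorithm works with the multilinear extension of [18], and its analysis gradually overwrites an optimal solution, as in [7, 16, 18]. Optimizing through an auxiliary linear inequality follows the non-oblivious methods of [6, 17] and the linearization framework of [10]. Our lower bound uses a hidden-solution argument in the style of [7, 14], and its hidden-type function is, up to parametrization, that of Chen [5]. What we add is the path of Section 4, the sharp bound on its cost, and the combination of hard functions in Section 5.2.

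## 3 Preliminaries

We identify a solution with its incidence vector in $\{0,1\}^{V\times[k]}$. The solution that only gives type $i$ to $u$ is $\mathbf e_{u,i}$. If $u$ is unassigned in $\mathbf x$, let $\Delta_{u,i}g(\mathbf x)=g(\mathbf x+\mathbf e_{u,i})-g(\mathbf x)$. By [16], $g$ is monotone and $k$-submodular if and only if

$$\Delta_{u,i}g(\mathbf x)\ge\Delta_{u,i}g(\mathbf y)\ge0$$

whenever $\mathbf x\le\mathbf y$ and $u$ is unassigned in $\mathbf y$. We assume that $g(\mathbf 0)=0$ and that $g$ is not identically zero. Prices are given explicitly. Oracle calls, real arithmetic and elementary functions take unit time.

Let $\mathcal P=\{x\ge0:\sum_i x_{u,i}\le1\text{ for all }u\}$. A *sample* of $x\in\mathcal P$ gives each $u$ type $i$ with probability $x_{u,i}$, independently over $u$. The multilinear extension $G(x)$ is the expected value of $g$ on a sample.

The derivative $\partial_{u,i}G(x)$ is the expectation of $\Delta_{u,i}g$ on a sample from which $u$ has been removed. Hence, for $x\le z$ in $\mathcal P$,

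$$0\le\nabla G(z)\le\nabla G(x),\qquad G(z)-G(x)\le\langle\nabla G(x),z-x\rangle.\tag{2}$$

For $k=1$ we have $h_1(t)=\min\{t,1\}\ge h_0(t)$. For larger $k$ the two curves cross once.

**Lemma 1.** *For $k\ge2$, the function $h_1-h_0$ has a unique positive zero $t^*$. It is positive on $(0,t^*)$ and negative afterwards, and $h_1'(t^*)<h_0'(t^*)$. If $k=2$, then $t^*=\ln3$. If $k\ge3$, then $t^*<1$.*

*Proof.* The derivative of $h_1-h_0$ is $e^{-t}(\chi(t)-1)$, where $\chi(t)=e^t(1-t)_+^q$. On $[0,1)$, the function $\ln\chi$ is strictly concave, and it starts at $0$ with slope $1/k$. Also, $\chi=0$ on $[1,\infty)$. Thus $h_1-h_0$ first increases from $0$ and then has negative derivative, with limit $k/(2k-1)-1<0$. For $k=2$, both curves equal $2/3$ at $\ln3$. For $k\ge3$, we have $h_1(1)\le3/5<h_0(1)$. □

## 4 The k-PathRatio Algorithm

The algorithm maintains a fractional guess $\pi\in\mathcal P$ of an optimal solution. Each guess determines a path in $\mathcal P$ that does not depend on $g$. The gradients of $G$ along the path are used to update the guess, and the endpoint of the path supplies a candidate solution.

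There are two variants.

- **Variant I** (type-independent prices) uses $\rho=\rho_k(\beta)$, $\bar q=q$ and $p_u=\sum_i\pi_{u,i}$.
- **Variant II** (arbitrary prices) uses $\rho=\rho_\infty(\beta)$, $\bar q=1$ and $p_u=1$.

Let $b$ attain the corresponding maximum in (1). For a small $\varepsilon>0$, put $a=(1-\varepsilon)\rho b^\beta$, so that $a\le(1-\varepsilon)/(1+\bar q)$. For $w\in[1-a,1]$, define

$$D_u(w)=w-p_u\bar q(1-w),\qquad s_u(w)=1-\left(\frac{D_u(1-a)}{D_u(w)}\right)^{p_u/(1+p_u\bar q)}.$$

Then $D_u\ge\varepsilon$, $0\le s_u<1$, and $s_u'=p_u(1-s_u)/D_u$. The path $x=x^\pi$ starts at $x(1-a)=0$ and is given by

$$\mu_u=1-s_u+(1-w)s_u',\qquad \omega_{u,i}=\frac{w\,\mu_u}{w+(1-w)\pi_{u,i}},\qquad x_{u,i}'=\frac{\pi_{u,i}\,\omega_{u,i}}{w}.\tag{3}$$

Note that $0\le\omega_{u,i}\le\mu_u\le2/\varepsilon$.

Lemma 3 will show that $\sum_i x_{u,i}'\le s_u'$. This lets us sample $x(w)$ without integrating. For each $u$, draw a uniform $\theta\in[0,1]$. If $\theta<s_u(w)$, solve $s_u(\tilde w)=\theta$ and give $u$ type $i$ with probability $x_{u,i}'(\tilde w)/s_u'(\tilde w)$. In all other cases, leave $u$ unassigned.

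**Algorithm: $k$-PathRatio**

**Input:** $V$, the prices, an oracle for $g$, and $\beta,\varepsilon,\delta$

**Output:** A solution in $(k+1)^V$

1. For each budget $B=c_{u,i}(1+\varepsilon)^j$, where $(u,i)\in V\times[k]$ and $j\in\{0,\dots,\lceil\log_{1+\varepsilon}n\rceil\}$, run $\lceil(2n/\varepsilon)\ln(1/\delta)\rceil$ independent trials of steps 2–5.
2. Call $(u,i)$ *allowed* if $c_{u,i}\le B$. Let $\mathcal P_B$ consist of the $\pi\in\mathcal P$ that are supported on allowed pairs and have $c(\pi)\le B$. Let $M$ be the largest $g(\mathbf e_{u,i})$ over allowed pairs. Skip the trial if $M=0$.
3. Set $\pi^1=0$, $T=\lceil16n^2k/\varepsilon^4\rceil$ and $L=2M\sqrt{nk}/\varepsilon$.
4. For $t=1,\dots,T$, using the path of $\pi^t$:
   - Draw a uniform $w\in[1-a,1]$ and a sample $\mathbf y$ of $x(w)$.
   - For allowed pairs, set $\hat R^t_{u,i}=a\,\omega_{u,i}(w)\,\Delta_{u,i}g(\mathbf y\text{ with }u\text{ removed})$. Set the other entries to $0$.
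   - Let $\pi^{t+1}$ be the Euclidean projection of $\pi^t+\sqrt{n/T}\,\hat R^t/L$ onto $\mathcal P_B$.
5. Choose $t\in[T]$ uniformly and record a sample of $x^{\pi^t}(1)$.
6. Among the singletons and the nonempty recorded solutions, return one maximizing $g/f$.

### 4.1 The Cost of the Path

In Variant I we have $s_u(1)=\ell(p_u,a)$, where

$$\ell(p,a)=1-\big(1-(1+pq)a\big)^{p/(1+pq)}.$$

We need to bound $\ell(p,a)/p$ for every $p$. The next lemma shows that the extremes $p\to0$ and $p=1$ are the worst cases. They give the curves $h_0$ and $h_1$.

**Lemma 2.** *Let $p\in[0,1]$, $b>0$ and $0\le a<1/(1+q)$. If $a\le\min\{h_0(b),h_1(b)\}$, then $\ell(p,a)\le pb$.*

*Proof.* The case $p=0$ is immediate, so let $p>0$.

Suppose first that $k\le2$. For $m\in[0,a]$, put $z=1/(1-m)$ and $U(m)=p\ln z$. We have $\ln z\ge q(z-1)$. This is trivial for $k=1$. For $k=2$, it follows from $z\in[1,3]$, concavity, and $\ln3>1$. Therefore $1-U\le(1-(1+pq)m)/(1-m)$, which gives

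$$U'=\frac p{1-m}\ge\frac{p(1-U)}{1-(1+pq)m}.$$

The function $\ell(p,\cdot)$ satisfies this linear differential inequality with equality, and both functions vanish at $0$. Thus $\ell(p,a)\le U(a)\le pb$, where the last step uses $a\le h_0(b)$.

Now suppose that $k\ge3$. By Lemma 1, $\min\{h_0,h_1\}$ is constant on $[1,\infty)$, so we may assume $b\le1$. Put $r=1-p/k$ and

$$\varphi(t)=\frac{1-(1-pt)^{(1+pq)/p}}{1+pq},\qquad\text{so that}\quad\varphi'(t)=(1-pt)^{r/p}.$$

The claim is equivalent to $a\le\varphi(b)$. If $p=1$, then $\varphi=h_1$ on $[0,1]$ and we are done.

For $p<1$, choose $\theta\in(0,1)$ so that the increasing function

$$J(t)=(1-p)\theta(1-t)^{-1/k}-p(1-\theta)e^{-t}$$

vanishes at $t=1/k$. Let $\psi(t)=(1-\theta)e^{-t}+\theta(1-t)^q$. We use the identities

$$1-pt-r=-p(t-1/k),\qquad q(1-pt)-r(1-t)=(1-p)(t-1/k).$$

They give, for $t\in[0,1)$,

$$-(1-pt)\psi'(t)-r\psi(t)=(t-1/k)J(t)\ge0.$$

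Hence $\psi/\varphi'$ is nonincreasing. It equals $1$ at $0$, so $\psi\le\varphi'$. Integrating yields $\varphi(b)\ge(1-\theta)h_0(b)+\theta h_1(b)\ge a$. □

**Lemma 3.** *In both variants, $\sum_i x_{u,i}'\le s_u'$ for every $u$, and $c(x(1))\le b\,c(\pi)$. In particular, the path stays in $\mathcal P$.*

*Proof.* Since $p_u(1-s_u)=D_us_u'$, we have

$$p_u\mu_u=s_u'\big(w+(1-w)p_u(1-\bar q)\big).$$

In Variant I, the concavity of $\xi\mapsto\xi/(w+(1-w)\xi)$ gives

$$\sum_i x_{u,i}'=\mu_u\sum_i\frac{\pi_{u,i}}{w+(1-w)\pi_{u,i}}\le\frac{p_u\mu_u}{w+(1-w)p_u/k}=s_u'.$$

By Lemma 2, $c(x(1))\le\sum_u c_u\,\ell(p_u,a)\le b\,c(\pi)$.

In Variant II we have $\mu_u=ws_u'$, so $x_{u,i}'\le\pi_{u,i}s_u'$. This proves the first claim. It also gives $x_{u,i}(1)\le\pi_{u,i}(1-\sqrt{1-2a})\le b\,\pi_{u,i}$, because $b\le1$ and $a\le b-b^2/2$. □

### 4.2 The Value of the Path

Define $R(\pi)$ by $R_{u,i}(\pi)=\int_{1-a}^1\omega_{u,i}(w)\,\partial_{u,i}G(x(w))\,dw$.

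**Lemma 4.** *For every $\pi\in\mathcal P$ and every solution $\mathbf o$,*

$$G(x^\pi(1))\ge a\,g(\mathbf o)+\langle R(\pi),\pi-\mathbf o\rangle.$$

*Proof.* Let $z_{u,i}=x_{u,i}+(1-s_u)o_{u,i}$ and $y=\nabla G(x)$. Then $z\ge x$ and $z(1-a)=\mathbf o$. By Lemma 3, $z\in\mathcal P$.

A coordinate of $z$ with $o_{u,i}=0$ is nondecreasing. A coordinate with $o_{u,i}=1$ decreases at rate $s_u'-x_{u,i}'\ge0$. Hence (2) gives

$$\frac{d}{dw}G(z)\ge-\sum_{u,i}y_{u,i}\,o_{u,i}(s_u'-x_{u,i}'),\qquad G(z)-G(x)\le\sum_{u,i}y_{u,i}\,o_{u,i}(1-s_u).$$

Consider $\Phi(w)=wG(x(w))+(1-w)G(z(w))$. It satisfies

$$\Phi'\ge\sum_{u,i}y_{u,i}\Big[wx_{u,i}'-o_{u,i}\big(\mu_u-(1-w)x_{u,i}'\big)\Big]=\sum_{u,i}y_{u,i}\,\omega_{u,i}(\pi_{u,i}-o_{u,i}),$$

where the inequality combines the two bounds above, and the equality follows from (3). Now integrate, using $\Phi(1-a)=a\,g(\mathbf o)$ and $\Phi(1)=G(x(1))$. □

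**Theorem 1.** *Fix $\beta\in(0,1)$. For all $k\ge1$ and $\varepsilon,\delta\in(0,1)$, the following can be found with probability at least $1-\delta$, in time polynomial in $n$, $k$, $1/\varepsilon$ and $\log(1/\delta)$:*

*(a) a $(\rho_k(\beta)-\varepsilon)$-approximation for pooled costs with type-independent prices;*

*(b) a $(\rho_\infty(\beta)-\varepsilon)$-approximation for pooled costs with arbitrary prices;*

*(c) a $(\rho_1(\beta)-\varepsilon)$-approximation for separable costs.*

*Proof.* We prove (a) and (b) together. Let $\mathbf o$ be optimal. Its total price lies between its largest price and $n$ times that price. Thus some budget in step 1 satisfies $c(\mathbf o)\le B\le(1+\varepsilon)c(\mathbf o)$. Fix a trial with this budget. Then $\mathbf o\in\mathcal P_B$ and $0<M\le\mathrm{OPT}\cdot B^\beta\le2g(\mathbf o)$.

We apply the standard analysis of online gradient ascent [19]. Let $\zeta=\sqrt{n/T}/L$ be the step size. Since $\|\hat R^t\|\le L$,

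$$\|\pi^{t+1}-\mathbf o\|^2\le\|\pi^t-\mathbf o\|^2-2\zeta\langle\hat R^t,\mathbf o-\pi^t\rangle+\zeta^2L^2.$$

Summing over $t$ and using $\|\pi^1-\mathbf o\|^2\le n$ gives

$$\frac1T\sum_{t=1}^T\langle\hat R^t,\mathbf o-\pi^t\rangle\le L\sqrt{n/T}\le\varepsilon g(\mathbf o).$$

Conditioned on $\pi^t$, the expectation of $\hat R^t$ agrees with $R(\pi^t)$ on allowed pairs, and $\mathbf o-\pi^t$ vanishes on all other pairs. Let $\mathbf x$ be the recorded solution. Then

$$\mathbb E\,g(\mathbf x)\ge(a-\varepsilon)g(\mathbf o),\qquad \mathbb E f(\mathbf x)\le(bB)^\beta\le(1+\varepsilon)b^\beta f(\mathbf o),$$

where the first bound follows from Lemma 4, and the second from Lemma 3 and Jensen's inequality.

Put $\rho'=(a-2\varepsilon)/((1+\varepsilon)b^\beta)$. From $\rho\ge1/2$ and $\rho b^\beta\le b$ we get $b^{1-\beta}\ge1/2$. Thus $\rho'=\rho-O(\varepsilon)$, with a constant depending only on $\beta$, and we may assume $\rho'>0$.

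The variable $Z=g(\mathbf x)-\rho'\,\mathrm{OPT}\cdot f(\mathbf x)$ satisfies $\mathbb EZ\ge\varepsilon g(\mathbf o)$ and $Z\le nM\le2n\,g(\mathbf o)$. Hence $\Pr[Z>0]\ge\varepsilon/(2n)$. When $Z>0$, the solution $\mathbf x$ is nonempty and is a $\rho'$-approximation. The repetitions in step 1 reduce the failure probability to $\delta$.

Each iteration makes $O(nk)$ queries and solves one convex quadratic program, so the running time is polynomial. Rescaling $\varepsilon$ proves (a) and (b).

For (c), let $\mathbf o^i$ be the type-$i$ part of an optimal $\mathbf o$. We have $g(\mathbf o)\le\sum_i g(\mathbf o^i)$ and $f(\mathbf o)=\sum_i f(\mathbf o^i)$, so some nonempty $\mathbf o^i$ is also optimal. Apply (a) with $k=1$ to each type and return the best result. □

## 5 Lower Bounds

### 5.1 Hidden Elements and Hidden Types

Fix an integer $N\ge4$, put $\eta=2/N$, and let $K$ be a large integer. We define two random functions $g_0$ and $g_1$. All hidden choices are uniform and independent.

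- The ground set of $g_0$ consists of $K$ blocks of $N$ elements, with one hidden element in each block. A pair $(u,i)$ is *good* if $u$ is hidden. Put $p=1/N$.
- The ground set of $g_1$, used only for $k\ge2$, consists of $K$ elements, each with a hidden type. A pair $(u,i)$ is *good* if $i$ is the hidden type of $u$. Put $p=1/k$.

In both cases let $r=1-p\ge1/2$. If $\mathbf x$ contains $Ky$ good pairs and $Kz$ other pairs, set

$$m=y+z,\qquad\sigma=\min\{m,\ \eta+z/r\},\qquad g_j(\mathbf x)=h_j(\sigma)+(m-\sigma)h_j'(\sigma).\tag{4}$$

The function $g_1$ is that of Chen [5]. We verify both functions for completeness.

**Lemma 5.** *For $j\in\{0,1\}$:*

*(a) $g_j$ is monotone and $k$-submodular, and $g_j(\mathbf 0)=0$;*

*(b) some solution with $m=1$ has $g_j\ge(1-\eta)^2$;*

*(c) every fixed $\mathbf x$ has $g_j(\mathbf x)=h_j(m)$ with probability at least $1-e^{-\eta^2K/2}$.*

*Proof.* (a) Regard (4) as a function $\Gamma(y,z)$ of nonnegative reals, with $y\le1$ for $j=0$ and $y+z\le1$ for $j=1$. Clearly $\Gamma(0,0)=0$. Adding a pair increases one argument by $1/K$. It therefore suffices to show that both partial derivatives are nonnegative and nonincreasing in both arguments. They are

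$$\Gamma_y=h_j'(\sigma),\qquad \Gamma_z=\begin{cases}e^{-\sigma}\big(1-(m-\sigma)/r\big)&\text{if }j=0,\\(1-m)(1-\sigma)^{q-1}&\text{if }j=1.\end{cases}$$

For $j=1$, we read $\Gamma_z$ as $0$ at $\sigma=1$. Since $0\le\Gamma_z\le(1-\sigma)^q$ in that case, both derivatives are continuous. For $j=0$, we have $m-\sigma\le(y-\eta)_+\le1-2p$. Hence both derivatives are nonnegative for each $j$.

The derivative $\Gamma_y$ is nonincreasing because $\sigma$ is nondecreasing. Where $\sigma=m$, we have $\Gamma_z=h_j'(m)$, which is also nonincreasing. Where $\sigma<m$, increasing $y$ raises $m$ and leaves $\sigma$ fixed, so $\Gamma_z$ decreases. In the same region,

$$\Gamma_{zz}=\begin{cases}e^{-\sigma}\big(m-\sigma-(1-2p)\big)/r^2&\text{if }j=0,\\(1-\sigma)^{q-2}\big(\frac{1-q}{q}(1-m)-(1-\sigma)\big)&\text{if }j=1.\end{cases}$$

Both expressions are nonpositive, the second because $q\ge1/2$. An axis-parallel segment crosses the boundary between the regions at most once, so (a) follows by continuity.

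(b) Take $y=1$ and $z=0$. Then $\sigma=\eta$ and $h_j'(\eta)\ge1-\eta$.

(c) We have $\sigma=m$ exactly when $y\le pm+r\eta$. The count $Ky$ is a sum of $K$ independent indicators, and its mean is $Kpm$. Hoeffding's inequality bounds the failure probability by $e^{-2r^2\eta^2K}\le e^{-\eta^2K/2}$. □

### 5.2 Combining the Two Functions

We place $g_0$ and $g_1$ on disjoint ground sets, with weights $v_j$ and prices $d_j/K$. An algorithm may spend any amount on each part. The next lemma chooses the weights and prices so that no allocation of its spending beats $\rho_k(\beta)$.

**Lemma 6.** *Suppose that $k\ne2$ or $\beta\ge(\ln3)/2$. There are probability vectors $(v_0,v_1)$ and $(d_0,d_1)$ with the same support, and with $v_1=0$ if $k\le2$, such that*

$$v_0h_0(t_0)+v_1h_1(t_1)\le\rho_k(\beta)\,(d_0t_0+d_1t_1)^\beta\qquad\text{for all }t_0,t_1\ge0.\tag{5}$$

*Proof.* For $k=1$, take $v_0=d_0=1$. Now let $k\ge2$.

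The derivative of $h_j(t)/t^\beta$ has the sign of $th_j'(t)-\beta h_j(t)$. As a function of the slope $\xi=h_j'(t)\in(0,1]$, this quantity is

$$E_0(\xi)=-\xi\ln\xi-\beta(1-\xi),\qquad E_1(\xi)=\xi-\Big(1-\frac\beta{1+q}\Big)\xi^{1+1/q}-\frac\beta{1+q}.$$

In the remaining case, $j=1$ and $t\ge1$, it is negative. Each $E_j$ is strictly concave and vanishes at $1$. Also, $h_j(t)/t^\beta$ tends to $0$ at both ends of $(0,\infty)$. It therefore has exactly one critical point, which is its global maximum.

If $k=2$, the critical point for $j=0$ solves $t/(e^t-1)=\beta\ge(\ln3)/2$. Thus $t\le\ln3$, and $h_0(t)\le h_1(t)$ by Lemma 1. Again $v_0=d_0=1$ works.

Let $k\ge3$, and let $b$ attain the maximum defining $\rho_k(\beta)$. If $b$ is a critical point of $h_j(t)/t^\beta$ for some $j$ with $h_j(b)=\min\{h_0(b),h_1(b)\}$, take $v_j=d_j=1$.

Otherwise $b=t^*<1$. Put $\beta_j=bh_j'(b)/h_j(b)>0$. By Lemma 1, the one-sided optimality conditions at $b$ give $\beta_1<\beta<\beta_0$. Choose a positive probability vector $v$ with $v_0\beta_0+v_1\beta_1=\beta$, and put $d_j=v_j\beta_j/\beta$. Let

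$$\Psi(t_0,t_1)=\frac{v_0h_0(t_0)+v_1h_1(t_1)}{(d_0t_0+d_1t_1)^\beta}.$$

Since $\Psi(b,b)=\rho_k(\beta)$, we must show that $(b,b)$ is a global maximizer.

The function $\Psi$ tends to $0$ at the origin and at infinity, so it has a maximizer $(t_0,t_1)\ne(0,0)$. Let $H=\sum_j v_jh_j(t_j)$ and $C=\sum_j d_jt_j$. The first-order conditions are

$$v_jh_j'(t_j)\le\beta Hd_j/C,\qquad\text{with equality if }t_j>0.\tag{6}$$

Now $d_j$ is proportional to $v_jh_j'(b)$, and $h_j'(0)=1$. Hence there is $\lambda>0$ with $h_j'(t_j)=\min\{1,\lambda h_j'(b)\}$ for both $j$. Since $h_1'(b)<h_0'(b)=e^{-b}$ and the maximizer is nonzero, $\lambda<1/h_1'(b)$. Multiplying (6) by $t_j$ and summing shows that $\lambda$ is a zero of

$$S(\lambda)=\sum_j v_jE_j\big(\min\{1,\lambda h_j'(b)\}\big).$$

Let $\gamma=e^bh_1'(b)=\chi(b)\in(0,1)$. We claim that

$$E_1(\gamma)>0.\tag{7}$$

Given (7), concavity makes $E_1$ positive on $[\gamma,1)$, so $S>0$ on $[e^b,1/h_1'(b))$. On $(0,e^b]$, the function $S$ is concave, and $S(1)=0<S(e^b)$ by the choice of $v$. Its only zero there is therefore $1$. Thus $\lambda=1$ and $t_0=t_1=b$, as required.

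It remains to prove (7). The point $t=1-\gamma^{1/q}$ satisfies $h_1'(t)=\gamma$ and $t\ge1-\gamma$. Integrating $(1-\tau)^q\le1-q\tau$ gives

$$h_1(t)\le t(1-qt/2)\le t\gamma\big(1+(1-q/2)(1/\gamma-1)\big).$$

Moreover, $1/\beta>1/\beta_0=(e^b-1)/b\ge1+b/2+b^2/6$. Since $E_1(\gamma)=t\gamma-\beta h_1(t)$, it suffices to show that

$$(1-q/2)(1/\gamma-1)\le b/2+b^2/6.\tag{8}$$

*Case $k=3$.* We have $h_1(0.8)>0.555>h_0(0.8)$ and $h_1(0.87)<0.5805<h_0(0.87)$. Thus $0.8<b<0.87$. By log-concavity, $\gamma\ge\min\{\chi(0),\chi(0.87)\}>0.6$. The left side of (8) is then below $4/9$, and the right side exceeds $1/2$.

*Case $k\ge4$.* For $k=4$ we have $h_1(0.7)<0.503<h_0(0.7)$, and $h_1$ decreases as $k$ grows. Thus $b<0.7$. The power series of $e^{-b}/(1-b)$ has nonnegative coefficients and no linear term. Therefore

$$\frac1\gamma-1\le\frac{e^{-b}}{1-b}-1\le\frac{b^2}{0.49}\Big(\frac{e^{-0.7}}{0.3}-1\Big)<1.34\,b^2.$$

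Since $1-q/2\le5/8$, the left side of (8) is below $0.84\,b^2$. The right side exceeds $(1/1.4+1/6)b^2>0.88\,b^2$. □

**Theorem 2.** *Fix $k\ge1$, $\beta\in(0,1)$ and $\varepsilon>0$. In each case below, a randomized algorithm that finds a $(\rho+\varepsilon)$-approximation with probability at least $1/2$ on every instance needs $e^{\Omega(n)}$ queries in the worst case, for infinitely many $n$.*

*(a) Pooled costs with type-independent prices and $\rho=\rho_k(\beta)$, provided that $k\ne2$ or $\beta\ge(\ln3)/2$.*

*(b) Pooled costs with all prices equal and $\rho=\min_{j\in\{0,1\}}\max_{t>0}h_j(t)/t^\beta$. This value is at most $\frac{2k}{2k-1}\rho_\infty(\beta)$.*

*(c) Separable costs and $\rho=\rho_1(\beta)$.*

*Proof.* (a) Take $v$ and $d$ from Lemma 6. For each $j$ with $v_j>0$, use a separate copy of the ground set of $g_j$ and give its elements price $d_j/K$. Let $g=\sum_j v_jg_j$. Then $n\le(N+1)K$. By Lemma 5(b), some solution has cost $1$ and benefit at least $(1-\eta)^2$, so $\mathrm{OPT}\ge(1-\eta)^2$.

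Let $Km_j$ be the number of elements that $\mathbf x$ assigns in part $j$, and put $\bar g(\mathbf x)=\sum_j v_jh_j(m_j)$. This function is monotone and $k$-submodular, and it does not depend on the hidden choices. By (5), $\bar g\le\rho f$ everywhere.

Suppose that the algorithm makes at most $Q$ queries. Fix its random bits and run it on $\bar g$. Its queries and its output are at most $Q+1$ fixed solutions. By Lemma 5(c), $g$ agrees with $\bar g$ on all of them, except with probability at most $2(Q+1)e^{-\eta^2K/2}$. When they agree, the run on $g$ is identical, and its output has ratio at most $\rho\le\rho(1-\eta)^{-2}\,\mathrm{OPT}$.

Choose $N$ so that $\rho(1-\eta)^{-2}<\rho+\varepsilon$. After averaging over the random bits, success with probability $1/2$ requires $Q+1\ge e^{\eta^2K/2}/4$.

(b) Use the same argument with $v_j=d_j=1$ for a minimizing $j$, taking $j=0$ if $k=1$. The stated bound holds because $h_1$ is constant on $[1,\infty)$ and, on $[0,1]$,

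$$h_1(t)\le\frac{1-(1-t)^2}{1+q}=\frac{2k}{2k-1}\,(t-t^2/2).$$

(c) Use $g_0$ with $c_i=K^{-\beta}$. Then $f(\mathbf x)=\sum_i(|X_i|/K)^\beta\ge m^\beta$, so $h_0(m)\le\rho_1(\beta)f(\mathbf x)$. Giving type $1$ to all hidden elements costs $1$. The argument of (a) now applies. □

## 6 A Hard Instance for the Greedy Algorithms

We recall the three algorithms of [4]. $k$-GreedRatio repeatedly adds a pair minimizing $\Delta_{u,i}f/\Delta_{u,i}g$. $k$-StochasticGreedRatio does the same over a random sample of the remaining elements, considering every type. SAR runs the largest-marginal-gain greedy rule on $g/f$ and on two positive multiples of $g$. Each returns its best intermediate solution.

**Theorem 3.** *For every $\beta\in(0,1)$ and $n\ge2$, there is a pooled instance with $k=3$ and type-dependent prices on which all three algorithms return a solution with $g/f\le2n^{\beta-1}\,\mathrm{OPT}$.*

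*Proof.* Choose $\tau$ with $(\tau n)^\beta=1/4$. Give every element the prices $\tau$, $1$ and $n^{1/\beta}$ for types $1$, $2$ and $3$, respectively. Let

$$g(\mathbf x)=(\tau|X_1|)^\beta+\tfrac12|X_2|+|X_3|.$$

This function is monotone and $k$-submodular. Giving every element type $2$ shows that $\mathrm{OPT}\ge n^{1-\beta}/2$.

A solution using only type $1$ has $f=g\le1/4$. Adding one element to it has the following effect.

| Type added | $\Delta f/\Delta g$ | New value of $g/f$ |
|---|---|---|
| 1 | $1$ | $1$ |
| 2 | at least $3/2$ | at most $3/4$ |
| 3 | at least $n-1/4$ | at most $5/(4n)$ |

Thus the first two algorithms, and the run of SAR on $g/f$, always choose type $1$. The other two runs of SAR always choose type $3$, and after $j$ steps they have ratio $j^{1-\beta}/n\le1$. Every returned solution therefore has $g/f\le1$. □

For any pooled cost, the best singleton is already an $n^{\beta-1}$-approximation. Indeed, if its ratio is $\lambda$, then $g(\mathbf o)\le\lambda\sum_{u,i}o_{u,i}c_{u,i}^\beta\le\lambda n^{1-\beta}f(\mathbf o)$. So, for $k=3$ and arbitrary prices, the worst-case guarantees of the three algorithms are at most twice this elementary one.

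## 7 Conclusion

We studied the two cost models used in the experiments of [4]. For separable costs, the threshold is $\rho_1(\beta)$ for every $k$. For pooled costs with type-independent prices, it is $\rho_k(\beta)$ whenever $k\ne2$ or $\beta\ge(\ln3)/2$. For arbitrary prices, $k$-PathRatio has a constant guarantee, while the earlier algorithms can lose a polynomial factor.

**Extensions.** Two gaps remain. For type-independent prices with $k=2$ and $\beta<(\ln3)/2$, our algorithm approaches $\frac23(\ln3)^{-\beta}$, which does not match Theorem 2(b). Numerically, the two bounds differ by less than 5%.

For type-dependent prices, the best guarantee lies between $\rho_\infty(\beta)$ and $\frac{2k}{2k-1}\rho_\infty(\beta)$. This identifies $\rho_\infty(\beta)$ as the best constant valid for all $k$, but it leaves the exact value open for each fixed $k\ge2$.
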